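# The complexity of confidence bands for low-dimensional time series data

Claude

*Autonomous unpublished manuscript*

**Abstract** The *minimum width envelope* (MWE) problem asks which $K$ of $N$ time series to remove so that the envelope of the rest is as narrow as possible. Korpela, Puolamäki and Gionis showed that the problem is **NP**-hard and that its complement objective, the width gained, is hard to approximate. Their instances have unbounded dimension, and they asked about restricted data. We determine the dimension at which each kind of hardness begins. The problem is polynomial-time solvable in dimension two. It is not for quadratic series sampled at irregular times, unless **FPT** = **W[1]**. It is strongly **NP**-hard for cubic series sampled at equally spaced times. Both lower bounds hold at every fixed rational confidence level. The complement objective is as hard to approximate as densest $k$-subgraph in dimension four, and it has an approximation scheme in dimension three. The width itself has an approximation scheme in every fixed dimension.

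**Keywords** Confidence band · Time series · Effective dimension · Computational complexity · Approximation scheme

## 1 Introduction

A confidence band summarizes a collection of time series by a region that contains most of them entirely. Korpela et al. (2014) proposed to build the band by discarding $K$ series and taking the envelope of the others, with the discarded series chosen to minimize the total width. Their Theorem 3 states that this choice is **NP**-hard and that the complement objective is hard to approximate.

The proof encodes an arbitrary set system as a 0–1 matrix. Measured series are usually much more regular. They are often described well by a few principal components, or by a trend with a few coefficients. One may therefore hope that the hardness disappears when the data have few degrees of freedom. Korpela et al. left the approximability of restricted data as a topic for future work.

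In this paper we show that hardness appears with very few degrees of freedom. We measure these by the *dimension* of the data, which is the dimension of the affine hull of the series. Table 1 gives the resulting picture.

**Table 1** Complexity of the MWE problem by dimension

| Dimension | Exact solution | Complement objective |
|---|---|---|
| at most 2 | polynomial time | polynomial time |
| 3 | not polynomial unless **FPT** = **W[1]**, even for quadratics | approximation scheme |
| 4 | strongly **NP**-hard, even for cubics | as hard as densest $k$-subgraph |

The paper makes the following contributions:

1. Lower bounds for quadratic and cubic series at every fixed rational confidence level,
2. Inapproximability of the complement objective in dimension four, under the assumptions of Theorems 3 and 4,
3. The polynomial inapproximability factor of Korpela et al., under their assumption, in dimension $O(\log N)$, and
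4. Algorithms showing that the thresholds three and four cannot be lowered, and that the width is approximable in every fixed dimension.

We first define the problem and prove the lower bounds. We then give the algorithms and discuss earlier work.

## 2 Problem definition

### 2.1 The MWE problem in bounded dimension

The data form a rational $N\times M$ matrix $\mathbf X$ with rows $x_1,\dots,x_N$. We write $[N]=\{1,\dots,N\}$. The width of a nonempty set $I\subseteq[N]$ is

$$U(I)=\sum_{j=1}^M\Big(\max_{i\in I}\mathbf X[i,j]-\min_{i\in I}\mathbf X[i,j]\Big).$$

**Problem 1** *Minimum width envelope (MWE).* Given $\mathbf X$ and an integer $0\le K<N$, find $I$ with $|I|=N-K$ that minimizes $U(I)$.

The *complement objective* is to maximize $G(R)=U([N])-U([N]\setminus R)$ over sets $R$ of $K$ rows. By monotonicity, we may allow at most $K$ removals in either version. Confidence level $1-\alpha$ corresponds to $K=\lfloor\alpha N\rfloor$. PTAS stands for polynomial-time approximation scheme.

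The *dimension* of $\mathbf X$ is the dimension of the affine hull of its rows. The data have *degree* $g$ if $\mathbf X[i,j]=p_i(t_j)$ for distinct times $t_j$ and polynomials $p_i$ of degree at most $g$. Such data have dimension at most $g+1$.

An *anchor* is a row that occurs at least $K+1$ times. Every solution keeps a copy of every anchor, so only the other rows are worth removing.

### 2.2 Complexity of the MWE problem

We reduce from three problems. In the *grid problem*, we are given a relation on $[n]\times[n]$ for each pair of adjacent cells of a $k\times k$ grid. We must assign values in $[n]$ to the cells so that all relations hold. Grid Tiling is a special case. In the *biclique problem*, we must decide whether a bipartite graph contains $K_{q,q}$. In *densest $k$-subgraph* (D$k$S), we must choose $k$ vertices of a graph that induce as many edges as possible.

**Theorem 1** (Marx 2007; Cygan et al. 2015, Chap. 14) *The grid problem is* **W[1]**-*hard with parameter $k$.*

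**Theorem 2** (Garey and Johnson 1979, GT24) *The biclique problem is* **NP**-*complete.*

Let $\mathrm A_\epsilon$ denote the assumption that SAT has no probabilistic algorithm with running time $2^{n^\epsilon}$. This is the assumption used by Korpela et al., following Xavier (2012).

**Theorem 3** (Khot 2006) *Let $\epsilon>0$. Under $\mathrm A_\epsilon$, D$k$S has no PTAS. Moreover, there are constants $r$ and $0<s<c<1$, and a randomized $2^{O(n^\epsilon)}$-time reduction from SAT to hypergraphs with edges of size at most $r$, with the following property. If the formula is satisfiable, some half of the vertices contains at least a $c$-fraction of the edges. Otherwise every half contains at most an $s$-fraction.*

Almost-ETH is the hypothesis that 3SAT has no $O(2^{n^{1-\gamma}})$-time algorithm for any $\gamma>0$.

**Theorem 4** (Manurangsi 2026) *Under Almost-ETH, for every $\epsilon\in(0,1)$, D$k$S on $n$ vertices cannot be approximated in polynomial time within a factor $2^{(\log n)^{1-\epsilon}}$.*

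Our main result is the following.

**Theorem 5** *Fix a rational $\alpha\in(0,1)$.*

*(a) Unless* **FPT** = **W[1]**, *the MWE problem has no polynomial-time algorithm for data of degree two with rational sampling times, even if $K=\lfloor\alpha N\rfloor$.*

*(b) The MWE problem is strongly* **NP**-*hard for data of degree three sampled at times $1,\dots,M$, even if $K=\lfloor\alpha N\rfloor$.*

*(c) There is an approximation-preserving reduction from D$k$S to the complement objective in dimension at most four. In particular, this objective has no PTAS under $\mathrm A_\epsilon$. Under Almost-ETH it has no polynomial-time $2^{(\log N)^{1-\epsilon}}$-approximation for any $\epsilon\in(0,1)$.*

*(d) Under $\mathrm A_\epsilon$, there is $\epsilon'>0$ such that the complement objective cannot be approximated in polynomial time within a factor $(NM)^{\epsilon'}$, even in dimension $O(\log N)$.*

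Parts (b) and (d) together imply Theorem 3 of Korpela et al. In (c) and (d), $K$ is part of the input.

The condition $K=\lfloor\alpha N\rfloor$ in (a) and (b) is obtained by padding, which we describe once. Take an instance with at least two distinct anchors. Add $J=\lceil\alpha N/(1-\alpha)\rceil$ constant series with values $Z,2Z,\dots,JZ$, where $Z=(2M+2)\max|\mathbf X[i,j]|$, and allow $K+J$ removals. Every solution keeps at least two rows. Keeping a new series costs more than the whole original envelope, so an optimal solution removes all of them.

We now have $\alpha(N+J)\le K+J$. Add copies of an anchor, one at a time, until $\alpha$ times the number of rows rounds down to $K+J$. The optimum is unchanged and the size stays polynomial. We may therefore choose $K$ freely below.

### 2.3 Quadratic series

The proof of (a) draws the grid using the two sides of the band. Some constraints are placed on the upper envelope at positive times, and the others on the lower envelope at negative times. We write $s(t)$ for the sign of $t$.

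**The constraint graph.** Take an instance of the grid problem with all relations nonempty. Number the cells $1,\dots,k^2$ row by row, reversing direction in each row, so that consecutive cells are adjacent. Replace cell $i$ by two *nodes*, $2i-1$ and $2i$. Join the nodes by two kinds of edges.

- A *path edge* $\{m,m+1\}$ carries equality if $m$ is odd. If $m=2i$, it carries the relation between cells $i$ and $i+1$.
- Each remaining relation joins cells in two rows $r$ and $r+1$. It becomes a *chord* between their odd nodes if $r$ is odd, and between their even nodes if $r$ is even.

The new system is satisfiable exactly when the original is. Every node has degree between one and three. Chords of the same parity have distinct endpoints, and as intervals they are nested or disjoint.

Give an edge $e=\{m,m'\}$, $m<m'$, the sign $\sigma_e=(-1)^m$ and three positions:

| | Port at $m$ | Port at $m'$ | Private position |
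|---|---|---|---|
| Path edge | $4m+1$ | $4m'$ | $4m+2$ |
| Chord | $4m$ | $4m'$ | $4m-1$ |

Position $x$ stands for time $x$ if $\sigma_e=1$, and for time $-1/x$ if $\sigma_e=-1$. All these times are distinct. A port *belongs* to its edge and to its node. A private time belongs only to its edge.

Among the times of one sign, those of a path edge are consecutive, and so are the first two of a chord. Together with the nesting of chords, this gives the following property.

(∗) If $y<z$ are times of one edge, then the times of any other edge of the same sign lie all inside $(y,z)$ or all outside $[y,z]$.

**Lemma 1** *From $k$ alone one can compute a rational number $h(t)$ for each of these times, and a rational polynomial $o_z$ of degree at most two for each node or edge $z$, such that $s(t)(h(t)-o_z(t))$ is zero if $t$ belongs to $z$ and positive otherwise.*

*Proof* Let $\varphi(t)=1+t^2$. For $\sigma=\pm1$, let

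$$H_\sigma(t)=\sum |(t-y)(t-z)|,$$

where the sum is over pairs of distinct times of a common edge of sign $\sigma$.

Fix an edge $e$ of sign $\sigma$. By (∗), none of these quadratics takes both a positive and a negative value on the times of $e$. Multiply each by $\pm1$ to make it nonnegative there, and let $q_e$ be their sum. Then $q_e\le H_\sigma$, with equality at the three times $y_1<y_2<y_3$ of $e$.

The inequality is strict at every other $t$. If $t\in(y_1,y_2)$, the quadratic of the pair $y_1,y_2$ has opposite signs at $t$ and at $y_3$. The case $t\in(y_2,y_3)$ is symmetric. If $t\notin[y_1,y_3]$, the quadratic of $y_1,y_3$ has opposite signs at $t$ and at $y_2$.

For a small rational $\xi>0$, put

$$h(t)=s(t)\big(\varphi(t)+\xi H_{s(t)}(t)\big),\qquad o_e=\sigma_e(\varphi+\xi q_e).$$

At times of sign $\sigma_e$ we have $s(h-o_e)=\xi(H_{\sigma_e}-q_e)$. At the other times we have $s(h-o_e)=2\varphi+O(\xi)$. This proves the claim for edges.

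For a node $m$, put $x=4m$, $x'=4m+1$ and $c=2/(1+xx')$. Consider

$$o_m^0(t)=\varphi(t)-c(t-x)(t-x')=-\varphi(t)+c(xt+1)(x't+1).$$

The first form shows that $s\,o_m^0\le\varphi$ at the positive times in use, and the second shows it at the negative ones. Equality holds exactly at positions $x$ and $x'$, that is, at the ports of $m$. There are at most three such ports. We can therefore add a quadratic with coefficients $O(\xi)$ to obtain a polynomial $o_m$ that equals $h$ at all of them. For small $\xi$ the strict inequalities persist. □

*Proof of Theorem 5(a)* Call a quantity *moderate* if it is at most $f(k)n^{O(1)}$ for a computable $f$. Every parameter below can be chosen rational, with moderate numerator and denominator.

*Items.* Fix an edge $e$ with ports $u,v$. By Lemma 1, there is an interval around its private time, depending only on $k$, on which $\sigma_eo_e$ exceeds every other $\sigma_eo_z$ by a positive margin. We choose these intervals closed, disjoint, and avoiding zero and the ports.

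Call the pairs $i=(a,b)$ in the relation of $e$ its *items*. For $w$ in the interval, let $\lambda_i$ be the linear function with

$$\lambda_i(u)=\frac a{u-w},\qquad \lambda_i(v)=\frac b{v-w},$$

and put $\beta_i=\lambda_i(w)$. Two different items $(a,b)$ and $(a',b')$ have the same $\beta$ only if $(a-a')(v-w)^2=(b-b')(u-w)^2$. This equation has at most two solutions $w$. By trying $n^4+1$ equally spaced points in the middle half of the interval, we find a $w$ for which all $\beta_i$ are distinct. Their differences have moderate reciprocals.

Let $\pi$ be the quadratic with $\pi(u)=\pi(v)=0$ and $\pi(w)=1$. For small $\zeta>0$, define

$$r_i(t)=(t-w)\lambda_i(t)-\tfrac12\zeta\beta_i^2\pi(t),\qquad \tau_i=w+\zeta\beta_i .$$

Then $r_i(u)=a$ and $r_i(v)=b$. Expanding at $w$ gives

$$r_j(\tau_j)-r_i(\tau_j)=\tfrac12\zeta(\beta_i-\beta_j)^2+O(\zeta^2),$$

with a moderate implied constant. So we can choose $\zeta$ and $\Delta>0$, common to all edges, such that every $\tau_i$ lies in the interval of its edge and

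$$r_j(\tau_j)-r_i(\tau_j)\ge\Delta\quad\text{for distinct items $i,j$ of one edge.}\tag{1}$$

*Prices.* Number the edges $1,\dots,E$, and put $\Omega_e=4^E+2^e$ and $\Omega=\sum_e\Omega_e$. For nonnegative integers $\mu_e$,

$$\sum_e\mu_e\Omega_e=\Omega\quad\Longrightarrow\quad\mu_e=1\text{ for all }e.\tag{2}$$

Indeed, comparing sizes gives $\sum\mu_e=E$, and then $\sum\mu_e2^e=\sum2^e$. A number with $E$ binary ones is a sum of $E$ powers of two in only one way.

For a port $P$ of node $m$, let $c_P=1/(2\deg m)$. Let $B=2k^2n+1$, and let $\Lambda$ be $B$ plus $2n$ times the total number of items. The *price* of an item $i=(a,b)$ of $e$ is

$$\kappa_i=\Lambda\Omega_e-(1-c_u)a-(1-c_v)b>0.$$

Choose an integer $Q$ with $\kappa_i/Q<\Delta$ for all $i$. Put

$$r_i^*(t)=r_i(t)-\kappa_i/Q-C(t-\tau_i)^2,$$

where $C>0$ is large enough that every $r_i^*$ is nonpositive at the ports of its edge.

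*The instance.* Fix $T\in[2k^2n]$. Sample each port once and each $\tau_i$ exactly $Q$ times; we remove the repetitions at the end. For a node $m$, let $g_m$ be a polynomial of degree at most two with $g_m(t)=s(t)$ at the ports of $m$. For small $\eta>0$, the rows are:

- the *level rows* $o_m+\eta y\,g_m$, for each node $m$ and each $y\in[n]$,
- $B\Omega_e$ copies of the *item row* $o_e+\sigma_e\eta r_i$, for each item $i$ of each edge $e$,
- the anchors $o_m$ and $o_e+\sigma_e\eta r_i^*$, and
- an anchor $-Dt$, with $D$ so large that it is the lowest row at positive times and the highest at negative times.

Let $K$ be the number of level and item rows minus $B\Omega+T$. Thus at least $B\Omega+T$ of these rows must be kept.

Because of the last anchor, $U$ is a constant plus the sum, over sampled times $t$, of the maximum of $s(t)p(t)$ over kept rows $p$. Choose $\eta$ below the margins of Lemma 1 and of the private intervals, divided by a bound on all perturbations. Then only rows of the incident node and edge can attain this maximum at a port. Only rows of $e$ can attain it at a time $\tau_i$ of $e$.

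Call an item kept if at least one copy of its row is kept. By (1), the maximum at $\tau_i$ takes one of two values. It is larger by $\eta\kappa_i/Q$ if $i$ is kept.

Let $y_m$ be the largest kept level of node $m$. Let $a_P$ be the largest value of a kept item at port $P$. Both are zero if there is none. Then $U=U_0+\eta\Phi$ for a computable constant $U_0$, where

$$\Phi=\sum_{i\text{ kept}}\kappa_i+\sum_m\sum_{P\text{ port of }m}\max(y_m,a_P).\tag{3}$$

*Correctness.* We claim that $\Phi\le\Lambda\Omega+T/2$ is attainable exactly when the constraint system has a solution whose values sum to $T$.

Given such a solution, keep levels $1,\dots,y_m$ at a node with value $y_m$, and keep all copies of the corresponding item of each edge. This keeps $B\Omega+T$ rows. Since the $c_P$ of each node sum to $1/2$, equation (3) gives $\Phi=\Lambda\Omega+T/2$.

Conversely, suppose that $\Phi\le\Lambda\Omega+T/2$, and let $\mu_e$ be the number of kept items of $e$. There are fewer than $B$ level rows, so $\sum\mu_e\Omega_e\ge\Omega$. If this inequality were strict, the prices alone would total at least $\Lambda\Omega+B$, which is too much. By (2), exactly one item of each edge is kept.

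At most $B\Omega$ item rows are then kept, so $\sum y_m\ge T$. We obtain

$$\Phi-\Lambda\Omega=\sum_m\sum_{P}\big(\max(y_m,a_P)-(1-c_P)a_P\big)\ge\sum_m\sum_Pc_Py_m\ge T/2 .$$

Both inequalities must be equalities. Since $0<c_P<1$, the first forces $a_P=y_m$ at every port. Thus the $y_m$ satisfy all relations, and they sum to $T$.

Finally, $\Phi$ is always a multiple of $1/12$. Replace the repeated times by distinct nearby rationals, close enough that every $U(I)$ changes by less than $\eta/48$. The two cases remain distinguishable. The instance has moderate size, so solving it in polynomial time for each $T$ would solve the grid problem in time $f(k)n^{O(1)}$. Theorem 1 completes the proof. □

### 2.4 Cubic series

A cubic can touch the upper envelope at one chosen time and the lower envelope at another, independently. This lets it represent an arbitrary edge of a bipartite graph.

*Proof of Theorem 5(b)* Take a bipartite graph with both sides numbered by $[n]$ and with $m\ge q^2$ edges. It contains $K_{q,q}$ exactly when some $q^2$ edges have at most $2q$ endpoints. Put

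$$L=128n^4,\quad M=L-1,\quad \kappa=8n/L,\quad \bar t=L-t,\quad \ell_u(t)=2ut-u^2=t^2-(t-u)^2 .$$

For an edge $uv$, let $p_{uv}$ be the cubic that agrees in value and derivative with $\ell_u(t)+1$ at $t=0$, and with $-\ell_v(\bar t)-1$ at $t=L$.

The difference $D=p_{uv}-\ell_u-1$ is $t^2$ times a linear function. We have $D(L)=u^2+v^2-2-2uL$ and $D'(L)=2v-2u$, so $|D(L)|\le2nL$ and $|D'(L)|\le2n$. The linear factor equals $3D(L)/L^2-D'(L)/L$ at $0$ and $D(L)/L^2$ at $L$. Both are at most $\kappa$ in absolute value. By this and the symmetric argument, on $[0,L]$ we have

$$|p_{uv}(t)-\ell_u(t)-1|\le\kappa t^2,\qquad |p_{uv}(t)+\ell_v(\bar t)+1|\le\kappa\bar t^{\,2}.\tag{4}$$

Use one row $p_{uv}$ for each edge, and let $K=m-q^2$. Add the anchors $\ell_u(t)+\kappa t^2$ and $-\ell_u(\bar t)-\kappa\bar t^{\,2}$ for $u\in[n+1]$.

Let $t\in[M]$ with $t\ne u$, and let $u'\in[n+1]$ be the neighbor of $u$ in the direction of $t$. Then $\ell_{u'}(t)\ge\ell_u(t)+1$. By (4), $p_{uv}(t)$ does not exceed the upper envelope of the anchors.

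At $t=u$, the anchors of the second kind are negative, so that envelope equals $(1+\kappa)u^2$. By (4), $p_{uv}$ exceeds it by an amount in $[1-2\kappa n^2,\,1]$. Symmetrically, $p_{uv}$ falls below the lower envelope of the anchors only at $\bar t=v$, by an amount in the same range.

Let $U_0$ be the width of the anchors, and let $V\le2n$ be the number of endpoints of the kept edges. Since $2\kappa n^2\cdot2n=1/4$,

$$U_0+V-\tfrac14\le U(I)\le U_0+V .$$

The optimum is therefore at most $U_0+2q$ exactly when the graph contains $K_{q,q}$. Multiplying by $L^3$ makes all entries integers of polynomial size. Theorem 2 completes the proof. □

### 2.5 The complement objective

**Lemma 2** *Given a hypergraph on $[n]$ with nonempty edges of size at most $r$, and $K\le n$, one can build in time polynomial in its size and $r$ an instance of dimension at most $2r$ with $N=O(n^2)$ rows and one column per edge. In this instance, $G(R)$ is the number of edges contained in a vertex set determined by $R$, of size at most $|R|$. Every set of at most $K$ vertices arises in this way.*

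*Proof* List the vertices of an edge $e$ as $a_1,\dots,a_r$, repeating one if necessary. Put $q_e(v)=\prod_l(v-a_l)^2$. For each vertex $v$, use the row $x_v$ with entries $-q_e(v)$. Add the anchors $x_v-\mathbf1$ for all $v$, and the anchor $x_1-(n^{2r}+1)\mathbf1$.

Each $q_e$ is monic of degree $2r$. Hence all rows lie in a translate of the space spanned by $\mathbf 1$ and the coefficient vectors of $v,\dots,v^{2r-1}$. The dimension is at most $2r$.

The last anchor fixes the lower envelope. We have $q_e(v)=0$ for $v\in e$, and $q_e(v)\ge1$ for other vertices. So the upper envelope in column $e$ drops from $0$ to $-1$ exactly when the rows of all vertices of $e$ are removed. □

*Proof of Theorem 5(c) and (d)* For (c), apply Lemma 2 with $r=2$ and $K=k$, and use Theorems 3 and 4. Since $N=O(n^2)$, the factor in Theorem 4 keeps its form.

For (d), apply the reduction of Theorem 3 with $\epsilon/2$. Let the hypergraph have $\nu$ vertices. We may assume that $\nu$ is large, since otherwise exhaustive search decides the instance. Put $t=\lceil\log_2\nu\rceil$ and $m=\lceil4\nu s^{-t}\rceil$. Form $m$ independent new edges, each the union of $t$ independent random edges.

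In the satisfiable case, a Chernoff bound shows that the good half contains at least $mc^t/2$ new edges with high probability. In the other case, a fixed half contains more than $2ms^t$ new edges with probability at most $e^{-ms^t/3}\le e^{-4\nu/3}$. A union bound covers all halves.

Lemma 2, with $K$ equal to half the number of vertices, gives an instance of size $\nu^{O(1)}$ and dimension at most $2rt=O(\log N)$. The gap is $(c/s)^t/4=\nu^{\Omega(1)}$. An approximation within a sufficiently small power of $NM$ would contradict $\mathrm A_\epsilon$. □

## 3 Algorithms

The next theorem shows that the dimension in Theorem 5(a) and (c) cannot be lowered, under the assumptions made there.

**Theorem 6** *Let the data have dimension $d$, and let $\epsilon\in(0,1)$.*

*(a) If $d\le2$, the MWE problem is solvable in polynomial time.*

*(b) A solution of width at most $1+\epsilon$ times the optimum can be found in time $2^{(8d/\epsilon+1)^d}$ times a polynomial in the input size.*

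*(c) If $d\le3$, the complement objective has a deterministic PTAS.*

Subtracting one row from all rows does not change $U$. After doing so, we can write $\mathbf X[i,j]=\langle a_j,p_i\rangle$ with $a_j,p_i\in\mathbb Q^d$. To *guess* an object means to try all possibilities and keep the best result.

### 3.1 Dimension two

*Proof of Theorem 6(a)* We adapt the polygon dynamic program of Eppstein et al. (1992). Give the segment from $p_i$ to $p_{i'}$ the length $\|x_i-x_{i'}\|_1$. A linear function has total variation at least twice its range along a closed polygon, with equality for a convex polygon. Hence $U(I)$ is half the perimeter of the convex hull of its points. It is at most half the length of any closed polygon whose convex hull contains them.

Guess the lexicographically smallest vertex $o$ of an optimal hull. Consider closed paths from $o$ through lexicographically larger data points, visited at strictly increasing angles around $o$. The first step, from $o$ to $p$, collects the points on the segment $op$. A later step from $p$ to $p'$ collects the points of the triangle $opp'$ that are not on $op$. The closing step collects nothing, and the empty path collects the points at $o$.

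No point is collected twice. Dynamic programming over the last vertex and the number of collected points finds a shortest path that collects at least $N-K$ points. The optimal hull is one such path, so the collected set is optimal. □

### 3.2 Approximating the width

*Proof of Theorem 6(b)* Let $I^*$ be optimal. Guess a row of $I^*$ and subtract it from all rows. Guess $\Delta=\max_{i\in I^*}\|x_i\|_1$, which is at most $U(I^*)$, and discard the rows of larger norm. If $\Delta=0$, we are done.

Choose a basis $b_1,\dots,b_{d'}$ among the remaining rows such that each remaining row has coordinates in $[-2,2]$. This is a barycentric spanner (Awerbuch and Kleinberg 2008). It is found by exchanging a basis row whenever a coordinate exceeds two in absolute value. Each exchange more than doubles a determinant, so polynomially many suffice.

Divide the coordinate cube into at most $(8d/\epsilon+1)^d$ cells of side at most $\epsilon/(2d)$. Try every union of cells that contains at least $N-K$ rows.

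Consider the cells met by $I^*$. At time $j$, each of their rows is within $\frac{\epsilon}{2d}\sum_l|b_l[j]|$ of a row of $I^*$. Their total width is therefore at most $U(I^*)+\frac\epsilon d\sum_l\|b_l\|_1\le(1+\epsilon)U(I^*)$. □

### 3.3 The complement objective in dimension three

A *cap system* consists of a finite indexed set of points $p_i\in\mathbb Q^3$ and a list of nonempty *caps* $h(y)=\{i:\langle y,p_i\rangle>1\}$ with positive weights $w_h$. Let $g(D)$ be the total weight of the caps contained in $D$.

Two operations give new cap systems. *Restricting to $D$* keeps only the points and caps inside $D$. *Deleting $D$* removes its points from all caps and drops the caps that become empty.

We use the following form of the $\epsilon$-net theorem (Haussler and Welzl 1987). Every weighted point set in $\mathbb R^3$ has a subset of size $O(r\log r)$ that meets each halfspace containing more than a $1/r$-fraction of the weight. For unit weights, such a subset can be found in deterministic polynomial time (Matoušek 1995).

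**Lemma 3** *For each $\epsilon\in(0,1)$ there is a constant $C\ge1$ with the following property. Given a cap system with $n\ge1$ points, total weight $W$, and caps of size at most $\rho$, where $\rho\ge1$, one can find in polynomial time a nonempty set $D$ with $|D|\le C\rho$ and $g(D)/|D|\ge(1-\epsilon)W/n$.*

The proof is in the Appendix.

**Lemma 4** *Suppose that all caps have size at most $\rho$, where $\rho\ge1$ and $C\rho\le\epsilon k$. One can find in polynomial time a set $R$ with $|R|\le k$ and $g(R)\ge(1-\epsilon)^2\max_{|R'|\le k}g(R')$.*

*Proof* Put $k'=(1-\epsilon)k$. By linear programming, maximize $\sum_hw_h\min_{i\in h}z_i$ subject to $\sum_iz_i\le k'$ and $0\le z_i\le1$. Scaling an optimal set shows that the value $\Gamma$ is at least $1-\epsilon$ times the optimum.

For uniform $\theta\in[0,1)$, the nested sets $\{i:z_i>\theta\}$ have expected size at most $k'$ and expected value $\Gamma$. A basic optimal mixture of these sets uses at most two of them, say $D_1\subseteq D_2$. Writing $m=|D_2\setminus D_1|$ and $W=g(D_2)-g(D_1)$, we obtain $\tau\in[0,1]$ with

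$$|D_1|+\tau m\le k',\qquad g(D_1)+\tau W\ge\Gamma .$$

If $|D_2|\le k'$, return $D_2$. Otherwise start with $R=D_1$. While $|R|<k'$, restrict to $D_2$, delete $R$, and add to $R$ the set given by Lemma 3.

Let $s=|R\setminus D_1|$ and $\gamma=g(R)-g(D_1)$. We claim that $\gamma\ge(1-\epsilon)Ws/m$ throughout. After a set of size $b$ is added, the new value of $\gamma$ is at least

$$\gamma+(1-\epsilon)(W-\gamma)\frac b{m-s}.$$

This expression is nondecreasing in $\gamma$. At $\gamma=(1-\epsilon)Ws/m$ it is at least $(1-\epsilon)W(s+b)/m$, which proves the claim.

At the end, $|R|\le k'+C\rho\le k$ and $s\ge\tau m$. Hence $g(R)\ge(1-\epsilon)\Gamma$. □

*Proof of Theorem 6(c)* Guess a row kept by an optimal solution $R^*$, subtract it from all rows, and exclude it from removal. For each column $j$ and each sign, list the distinct positive values of $\pm\mathbf X[\cdot,j]$ as $z_1<z_2<\cdots$, and put $z_0=0$. The set $\{i:\pm\mathbf X[i,j]\ge z_l\}$ is the cap $h(\pm2a_j/(z_{l-1}+z_l))$. Give it weight $z_l-z_{l-1}$. Then $G(R)=g(R)$, and there are at most $NM$ caps.

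Let $\mathrm{OPT}=g(R^*)$, which we may assume is positive, and put $\eta=\epsilon^2/C$. Apply the $\epsilon$-net theorem to the weighted vectors $y$ of the caps inside $R^*$. It gives $O(\eta^{-1}\log\eta^{-1})$ of these caps whose union $R_0$ has the following property: each point outside $R_0$ lies in caps inside $R^*$ of total weight at most $\eta\,\mathrm{OPT}$.

Guess these caps, and put $k=K-|R_0|$. If $k=0$, we are done. Otherwise,

$$\sum_{h\subseteq R^*}w_h|h\setminus R_0|\le\eta k\,\mathrm{OPT}.$$

Thus the caps inside $R^*$ with more than $\rho=\epsilon k/C$ points outside $R_0$ have total weight at most $\epsilon\,\mathrm{OPT}$.

Delete $R_0$ and discard all caps with more than $\rho$ remaining points. In the new system, $R^*\setminus R_0$ has value at least $(1-\epsilon)\mathrm{OPT}-g(R_0)$. Let $R$ be the set given by Lemma 4, or the empty set if $\rho<1$, since then no cap remains. We obtain $|R_0\cup R|\le K$ and $G(R_0\cup R)\ge(1-\epsilon)^3\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. □

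## 4 Related work

Korpela et al. (2014) introduced the MWE problem and derived its hardness from the result of Xavier (2012) on maximum $k$-subset intersection. Berg et al. (2017) solved the problem by constraint optimization. Tatti (2021) gave an $O(\sqrt N)$-approximation for the width and related it to minimum $k$-union. Through the conjecture of Chlamtáč et al. (2017), this gives a conditional lower bound of roughly $N^{1/4}$. These lower bounds concern data of unbounded dimension. We do not improve the approximation factors for unrestricted data.

Outlier removal in the plane has been studied for area and perimeter by Eppstein et al. (1992) and Atanassov et al. (2009). Theorem 6(a) is essentially the method of the former, included to identify the threshold. The complement objective is related to the maximum exposure problem of Kumar et al. (2019), in which geometric ranges are removed to uncover points.

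Several ideas in our proofs come from earlier work. Representing graph edges by halfspaces in four dimensions is a known device; see Badanidiyuru et al. (2012) for maximum coverage. Lemma 2 adds the anchors needed to make the envelope count edges exactly. Forcing many choices through one numerical constraint, as in (2), is in the spirit of the bin packing reduction of Jansen et al. (2013). Combining an approximating polytope with planar separators, as in Lemma 3, follows the approach used by Har-Peled et al. (2016) for levels in arrangements.

Since Theorem 5(c) is a reduction, it transfers any hardness of approximation for D$k$S. For example, Rashkovits (2026) derives constant-factor **NP**-hardness of D$k$S, conditional on statements in a recent preprint on sparsest cut. None of our theorems depends on that result.

## 5 Conclusions

We have shown that the hardness of the MWE problem does not require irregular, high-dimensional data. Unless **FPT** = **W[1]**, polynomial-time solvability ends between lines and parabolas. Cubics give strong **NP**-hardness. Under $\mathrm A_\epsilon$, approximability of the complement objective by a PTAS ends between dimensions three and four.

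The width behaves differently. It has an efficient approximation scheme in every fixed dimension, which confirms for such data the expectation of Korpela et al. that restricted instances can be approximated. By Theorem 5(b), there is no fully polynomial scheme in dimension four unless **P** = **NP**.

We have not proved **NP**-hardness in dimension three, because the multiplicities in (2) grow exponentially with the size of the grid. Our reduction for quadratics also needs irregular sampling times. Finally, the running times of the approximation schemes are far from practical.

## 6 Appendix

### 6.1 Proof of Lemma 3

We use the separator theorem of Lipton and Tarjan (1979). A planar graph with $\nu$ vertices and nonnegative vertex weights has a partition $A,S,B$ such that no edge joins $A$ to $B$, $|S|\le\sqrt{8\nu}$, and each of $A$ and $B$ has at most two thirds of the weight. The partition can be found in polynomial time.

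If $W=0$, return any point. If $n\le C\rho$, return all points. Otherwise put $r=\lfloor(n/\rho)^{1/3}\rfloor$, which is large when $C$ is large. We find a nonempty set $D$ with

$$|D|\le\tfrac34n,\qquad \frac{g(D)}{|D|}\ge\Big(1-O\big((\rho/n)^{1/12}\big)\Big)\frac Wn .\tag{5}$$

Restricting to $D$ and repeating proves the lemma, since the relative losses are bounded by a geometric series with sum $O(C^{-1/12})$.

The *load* of a point is the weight of the caps containing it. The loads sum to at most $\rho W$, so at most $n/r$ points have load above $r\rho W/n$. Among the other points, compute a $(1/r)$-net $Z$ for halfspaces, of size $O(r\log r)=O(r^{3/2})$. Every halfspace missing $Z$ contains at most $2n/r$ points. The caps meeting $Z$ have total weight at most $|Z|r\rho W/n=O(Wr^{-1/2})$.

Let $Q$ be the intersection of $\{y:\langle y,p_z\rangle\le1\text{ for all }z\in Z\}$ with a cube, centered at the origin, that contains the vectors defining all caps. This polytope has the origin in its interior. It has at most $|Z|+6$ facets and hence $O(r^{3/2})$ vertices. Triangulating its facets gives a planar graph on its vertices.

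For a point $i$, let $V_i$ be the set of vertices $y$ with $\langle y,p_i\rangle>1$. This set is connected or empty, because every vertex has a nondecreasing edge path to the face that maximizes $\langle\cdot,p_i\rangle$. Each vertex $y$ lies in at most $2n/r$ sets $V_i$, because $h(y)$ misses $Z$.

Charge each point with $V_i\ne\emptyset$ to one vertex of $V_i$, and apply the separator theorem with these charges as weights. Then $|S|=O(r^{3/4})$. Let $P_S$ be the set of points whose $V_i$ meets $S$, so that $|P_S|=O(nr^{-1/4})$. Every other nonempty $V_i$ lies inside $A$ or inside $B$. Let $P_A$ and $P_B$ be the corresponding sets of points. Each has size at most $2n/3$. Put $D_A=P_A\cup P_S$ and $D_B=P_B\cup P_S$.

Consider a cap $h(y)$ that misses $Z$. Then $y\in Q$, so $y$ is a convex combination of the origin and the vertices of one boundary triangle. For every $i\in h(y)$, the set $V_i$ meets this triangle. The triangle avoids $A$ or avoids $B$, so the cap lies inside $D_B$ or inside $D_A$. Therefore

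$$g(D_A)+g(D_B)\ge\big(1-O(r^{-1/2})\big)W,\qquad |D_A|+|D_B|\le\big(1+O(r^{-1/4})\big)n .$$

For large $C$, both sets have size at most $3n/4$. One of them is nonempty and has at least their combined density, so it satisfies (5). □
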